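# The Attenuation Curve of Amortized Inference Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding noise to the encoder's input regularizes a variational autoencoder, and importance weighting weakens this regularization. We ask by how much. The answer is a curve from channel coding: the sphere-packing exponent of the generator's posterior, evaluated at rate $\ln k$, where $k$ is the number of importance samples. This curve always bounds the regularizer from below. For an unrestricted encoder, any Bernoulli decoder with bounded logits, and any data with concentration of measure, it is the convex envelope of the regularizer up to an error sublinear in the dimension. For product models it gives the regularizer itself, but in general the envelope is needed. On $n$ training points a second transition occurs where $\ln(n/k)$ equals the information carried by the noisy input. With fewer importance samples, the regularizer also charges every generator its own generalization gap. With more, it vanishes.

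## 1 Introduction

A variational autoencoder maximizes log-likelihood minus a penalty that measures how poorly its encoder can track the true posterior. Shu et al. [1] proposed to strengthen this penalty deliberately, a strategy they call amortized inference regularization (AIR). Their main example is the denoising autoencoder of [2], whose encoder sees only a noisy copy of the input. They proved that the penalty grows with the noise level $\sigma$ and shrinks with the number $k$ of importance samples [3]. They also observed that the best $\sigma$ rises with $k$. These results give the direction of the trade-off, but do not say how much of the regularizer survives $k$ samples.

In this paper, we determine this *attenuation curve*. Importance weighting uses the clean input to choose among $k$ proposals made from the noisy input, so it leaks at most $\ln k$ nats past the noise. The best use of that leak is described by the sphere-packing exponent. Our main result, Theorem 1, shows that this description is tight up to convexification. It needs no product structure and no restriction on the prior, the latent dimension or the decoder network. We then solve product models exactly, derive an exchange rate between $\sigma$ and $k$, and locate the point at which a finite training set switches the regularizer off. Proofs are in Appendix A.

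## 2 Background and Notation

### 2.1 Denoising and Importance Weighting

Let $X\sim P$ take values in $\mathbb R^d$, and let $Y=X+\sigma\xi$ with $\xi$ standard Gaussian. A generator $\theta$ consists of a prior $\pi$ on a standard Borel space and a decoder $p_\theta(x\mid z)$. We write $p_x$ for its posterior and $D$ for the Kullback–Leibler divergence. The importance-weighted gap of a proposal $q$ for a target $p$ is

$$G_k(q,p)=-\mathbb E\ln\bar w,\qquad \bar w=\frac1k\sum_{i=1}^k w(z_i),\qquad w=\frac pq,\qquad z_i\overset{\text{iid}}\sim q .$$

It is non-negative and non-increasing in $k$, and $G_1(q,p)=D(q\|p)$ [3]. The denoising regularizer is

$$R_k(\theta)=\inf_f\ \mathbb E\,G_k\big(f(Y),p_X\big),$$

and training maximizes $\mathbb E\ln p_\theta(X)-R_k(\theta)$. We use the infinite-capacity setting of [1], in which $f$ ranges over all measurable maps from inputs to distributions. Our lower bounds on $R_k$ therefore hold for every smaller encoder family.

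**Definition 1.** A generator on $\{0,1\}^d$ is *$b$-bounded* if $p_\theta(\cdot\mid z)$ is a product of Bernoulli distributions whose logits are arbitrary measurable functions of $z$ with values in $[-b,b]$.

Throughout, $C$ denotes a constant that depends only on $b$ and $\sigma$ and may change between lines.

### 2.2 The Sphere-Packing Exponent

Let $V$ be a kernel that draws $Z\sim V_{X,Y}$ using both the clean and the noisy input. Define

$$S(r)=\inf_V\big\{\mathbb E\,D(V_{X,Y}\|p_X)\ :\ I(X;Z\mid Y)\le r\big\}.$$

This is Haroutunian's form of the sphere-packing exponent [4] for the channel $x\mapsto p_x$, conditioned on $Y$. It is convex and non-increasing. It vanishes once $r$ reaches the conditional information of the true posterior. At the other end $S(0)=R_1$, which is a conditional version of the umlaut information of [5].

Recall that

$$I(X;Z\mid Y)=\min_f\ \mathbb E\,D\big(V_{X,Y}\|f(Y)\big),\tag{1}$$

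with minimizer $f(y)=\mathbb E[V_{X,y}\mid Y=y]$. Let $D_\beta(q\|p)=\frac1{\beta-1}\ln\int q^\beta p^{1-\beta}$. For $\rho>0$, Eq. (1) and the Gibbs variational principle give

$$T_\rho:=\inf_{r\ge0}\{S(r)+\rho r\}=\inf_f\ \mathbb E\,D_{\rho/(1+\rho)}\big(f(Y)\|p_X\big).$$

Thus $T_\rho$ is the denoising regularizer of the Rényi variational bound [6]. In coding theory, its optimal $f(y)$ is called the Augustin mean of the posteriors [7].

### 2.3 The Gap of a Fixed Proposal

For a fixed proposal and large $k$, [8] showed under moment conditions that $G_k\sim\operatorname{Var}(w)/2k$. [9] showed that importance sampling begins to work at $\ln k\approx D(p\|q)$ when the log-weights concentrate. The closest work is [10], which proved that importance weighting leaves the gap unchanged to leading order in high dimension. That result takes $k$ subexponential and the log-weights Gaussian or sums of independent terms. For exponential $k$, such sums of weights are random energy models [11].

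All of these analyses take the proposal as given. In AIR, one proposal must serve every input that could have produced $Y$, and the best compromise changes with $k$. A deep generator also gives no reason for the log-weights to be sums of independent terms.

## 3 Attenuation in the Population

### 3.1 Sphere Packing Bounds the Regularizer

**Lemma 1.** *If $G_k(q,p)<\infty$, the law $V$ of the importance-resampled point satisfies $V\le kq$ and $D(V\|p)\le G_k(q,p)$. Consequently, $R_k\ge S(\ln k)$ for every data distribution, generator and $k$.*

The inequality $D(V\|p)\le G_k$ is known [12, 8]. The difficulty lies in the reverse direction. The constraint in $S$ limits an *average* amount of information, whereas the autoencoder has the same $k$ samples for every input.

### 3.2 The Bound Is the Convex Envelope

**Definition 2.** For $P$ on $\{0,1\}^d$, let $h(\epsilon)$ be the least integer such that every set of probability at least $\epsilon$ has a Hamming $h(\epsilon)$-neighborhood of probability at least $1-\epsilon$.

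**Definition 3.** The *envelope* $\underline R$ is the largest convex non-increasing function on $[0,\infty)$ with $\underline R(\ln k)\le R_k$ for all $k$.

**Theorem 1.** *Let $P$ be any distribution on $\{0,1\}^d$, let $1/d\le\epsilon\le1/25$, and put*

$$\eta=d\sqrt\epsilon+\sqrt{d\,(h(\epsilon)+\ln d)} .$$

*For every $b$-bounded generator and every $\rho>0$,*

$$T_\rho\ \le\ \min_k\{R_k+\rho\ln k\}\ \le\ T_\rho+(1+\rho)C\eta .\tag{2}$$

*Consequently, for every $r\ge0$,*

$$S(r)\le\underline R(r)\qquad\text{and}\qquad\underline R(r+C\eta)\le S(r)+C\eta .$$

The regularizer can be of order $d$. The error $\eta$ can be made $o(d)$ whenever $h(\epsilon)=o(d)$ for each fixed $\epsilon$. Independent pixels and contracting Markov chains have $h(\epsilon)=O(\sqrt{d\ln(1/\epsilon)})$ [13], so $\epsilon=1/d$ gives $\eta=O(d^{3/4}\ln^{1/4}d)$. Concentration is asked only of the data. The posteriors may be arbitrarily multimodal.

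Eq. (2) says that $\ln k$ and the Rényi parameter $\rho$ are Legendre-dual. Since the bound is uniform in $\theta$, it also applies to training. Over any class of $b$-bounded generators, a maximizer of the denoising Rényi objective is, for some $k$, within $(1+\rho)C\eta$ of optimal for the denoising $k$-sample objective.

The main step of the proof is an amplification lemma. If an encoder works on a small fraction of inputs, then averaging it over a little extra noise makes it work on nearly all inputs. The idea descends from the blowing-up method [14] and its semigroup version [15], which were developed for converse theorems in coding.

### 3.3 Product Models Attain the Bound

Let $R_k^{(m)}$ be the regularizer for $m$ independent copies of a data distribution and a generator. The encoder need not factorize.

**Theorem 2.** *Suppose one copy satisfies $\mathbb E\,D_2(p_{X'}\|p_X)<\infty$, where $X,X'$ are conditionally i.i.d. given $Y$, and let $S$ be its exponent. Then $R_k^{(m)}\ge m\,S(\frac{\ln k}m)$ for all $k$ and $m$. If $m\to\infty$ and $\frac1m\ln k\to r>0$, then*

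$$\tfrac1mR_k^{(m)}\to S(r).$$

The hypothesis holds for all $b$-bounded generators and for the Gaussian model of Section 3.5.

### 3.4 Is the Attenuation Curve Always Convex?

Theorem 2 might suggest that the envelope in Theorem 1 is an artifact of the proof. In fact it is needed even for a generator that fits the data perfectly.

**Proposition 1.** *For every $\sigma>0$ there are $b,c>0$ with the following property. For infinitely many $d$, with $P$ uniform on $\{0,1\}^d$, some $b$-bounded generator has marginal $P$ and satisfies $R_k\ge\underline R(\ln k)+cd$ for some $k$.*

The generator offers two explanations of the data, one through many weakly informative latent variables and one through a few strongly informative ones. The first is cheaper for small $k$ and the second for large $k$. An encoder cannot interpolate between them.

### 3.5 How Much Noise Do Importance Samples Cancel?

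Take $X\sim\mathcal N(0,\lambda)$, $z\sim\mathcal N(0,1)$ and $x\mid z\sim\mathcal N(az,\gamma^2)$ with $a\ne0$. Put

$$J=\frac{a^2}{\gamma^2(a^2+\gamma^2)},\qquad \kappa=J\,\frac{\lambda\sigma^2}{\lambda+\sigma^2}.$$

**Proposition 2.** *In this model $S(r)=0$ for $r\ge\frac12\ln(1+\kappa)$. For smaller $r$,*

$$S(r)=\frac\kappa2+r-\frac{g^2-1}2-\ln g,\qquad\text{where } g\ge1,\quad g-\frac1g=\sqrt{\kappa(1-e^{-2r})}.$$

*Linear encoders with diagonal Gaussian outputs attain the limit in Theorem 2. As $\kappa\to0$, uniformly in $r$,*

$$S(r)=\big(\sqrt{\kappa/2}-\sqrt r\big)_+^2+O(\kappa^2).$$

This is Shannon's sphere-packing exponent for the Gaussian channel [16]. Letting $m\to\infty$ and then taking the noise small gives

$$R_k^{(m)}\approx\frac{mJ}2\Big(\sigma-\sqrt{\frac{2\ln k}{mJ}}\Big)_+^2 .$$

In this regime importance weighting *subtracts* from the noise level. Extrapolating the $1/k$ law would instead divide the noise level by $\sqrt k$. In Table 7 of [1], the tuned $\sigma$ grows by a factor of at most 2 between $k=1$ and $k=64$, well short of $\sqrt{64}$. This agreement is only suggestive, since those models are neither linear nor asymptotic.

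## 4 Attenuation on a Finite Training Set

Let $\hat p$ be the empirical distribution of $n$ independent draws from $P$. Let $\hat R_k$ be the regularizer with $\hat p$ in place of $P$, and define the generalization gap

$$\Delta(\theta)=\mathbb E_{\hat p}\ln p_\theta(x)-\mathbb E_P\ln p_\theta(x).$$

Let $\Lambda(x,y)=P_{Y\mid X}(y\mid x)/P_Y(y)$, so that $\mathbb E\ln\Lambda(X,Y)=I(X;Y)$.

**Theorem 3.** *For every $P$ on $\{0,1\}^d$ and all $n$ and $k$, with suprema over all $b$-bounded generators,*

$$\mathbb E\sup_\theta\big|\hat R_k(\theta)-R_k(\theta)-\Delta(\theta)\big|\ \le\ Cd^2\sqrt{\mathbb E\min\{1,k\Lambda/n\}}+\frac2d,\tag{3}$$

$$\mathbb E\sup_\theta\hat R_k(\theta)\ \le\ Cd\ \mathbb E\min\{1,n/(k\Lambda)\}.\tag{4}$$

*Suppose $P$ consists of $m$ i.i.d. blocks of fixed size, and $I_0$ is the value of $I(X;Y)$ for one block. Let $\frac1m\ln n\to\nu$ and $\frac1m\ln k\to r$. Then the right side of (3) tends to zero if $r<\nu-I_0$, and the right side of (4) tends to zero if $r>\nu-I_0$.*

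Below the threshold, whatever log-likelihood a generator gains by overfitting is taken back by the regularizer. Above it, no generator is penalized. For a fixed $b$-bounded product generator and $r>0$, we have $\Delta/m\to0$ in probability, so Theorems 2 and 3 give

$$\frac1m\hat R_k^{(m)}\ \longrightarrow\ \begin{cases}S(r),&r<\nu-I_0,\\ 0,&r>\nu-I_0\end{cases}\qquad\text{in probability.}$$

The boundary $\ln n=I(X;Y)$ is known as the memorization transition of Bayes-optimal diffusion denoisers [17, 18]. The shift by $\ln k$ is the one familiar from list decoding [4]. Theorem 3 shows that the shifted boundary governs the importance-weighted objective of all generators at once.

## 5 Conclusion

We showed that importance sampling attenuates the denoising regularizer along the sphere-packing curve: exactly for product models, and up to convexification for arbitrary bounded generators on concentrated data. A finite training set cuts the curve off at $\ln k=\ln n-I(X;Y)$.

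The upper bounds assume an unrestricted encoder, except in the Gaussian case, and Theorem 1 is informative only when the regularizer is larger than $\eta$. We expect small image datasets with mild noise to lie in the regime of Eq. (4). If so, the gains reported in [1] depend on the limits of the encoder as well as on the noise. Finding the attenuation curve of weight-normalized encoders is a natural next step.

## References

[1] R. Shu, H. Bui, S. Zhao, M. Kochenderfer, S. Ermon. Amortized inference regularization. *NeurIPS*, 2018.

[2] D. Im, S. Ahn, R. Memisevic, Y. Bengio. Denoising criterion for variational auto-encoding framework. *AAAI*, 2017.

[3] Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.

[4] I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. 2nd ed., 2011.

[5] F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta, L. Lami. Umlaut information. arXiv:2503.18910, 2025.

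[6] Y. Li, R. Turner. Rényi divergence variational inference. *NeurIPS*, 2016.

[7] B. Nakiboğlu. The Augustin center and the sphere packing bound for memoryless channels. arXiv:1701.06610, 2017.

[8] J. Domke, D. Sheldon. Importance weighting and variational inference. *NeurIPS*, 2018.

[9] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[10] K. Daudel, J. Benton, Y. Shi, A. Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. *JMLR*, 2023.

[11] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

[12] C. Cremer, Q. Morris, D. Duvenaud. Reinterpreting importance-weighted autoencoders. arXiv:1704.02916, 2017.

[13] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 1996.

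[14] R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, 1976.

[15] J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2020.

[16] C. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*, 1959.

[17] G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nat. Commun.*, 2024.

[18] H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

## Appendix A Proofs

**Remark.** We write $\ln_+=\max\{\ln,0\}$. Since $\ln_+u\le u$, all distributions $V,p$ satisfy

$$\mathbb E_V\ln_+(V/p)\le D(V\|p)+1 .\tag{5}$$

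For a $b$-bounded generator, flipping one bit changes $\ln p_\theta(x\mid z)$, and hence $\ln p_\theta(x)$, by at most $b$. Therefore

$$e^{-bd}\pi\le p_x\le e^{bd}\pi,\qquad p_x\ge e^{-2b\|x-x'\|_1}p_{x'} .\tag{6}$$

Using the prior as the proposal shows that $R_k\le R_1\le bd$.

Define the *overlap* $O_{s,t}(q,p)=\int\min\{e^sp,e^tq\}$. It is concave in $q$, and $O_{s+a,t+a}=e^aO_{s,t}$. Every distribution $V$ satisfies

$$V\big(V\le e^sp,\ V\le e^tq\big)\le\min\{1,O_{s,t}(q,p)\}.\tag{7}$$

### Proof of Lemma 1

Draw $z_1,\dots,z_k\sim q$, select index $j$ with probability $w(z_j)/(k\bar w)$, and let $V$ be the law of $z_j$. A union bound gives $V\le kq$.

Compare the joint law of $(j,z_1,\dots,z_k)$ with $\frac1kp(z_j)\prod_{i\ne j}q(z_i)$. The density ratio is $1/\bar w$, so the divergence between the two laws is $G_k(q,p)$. Keeping only $z_j$ gives $D(V\|p)\le G_k(q,p)$ by data processing.

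Apply this with $q=f(Y)$ and $p=p_X$. By (1), $I(X;Z\mid Y)\le\ln k$, so $S(\ln k)\le\mathbb E\,G_k(f(Y),p_X)$. ∎

### Two Auxiliary Lemmas

**Lemma 2.** *If $O_{s,t}(q,p)\ge1$ and $k\ge2$, then*

$$G_k(q,p)\le s+\ln4+\big(D(q\|p)+1\big)\exp\big(-(k-1)e^{-t}/8\big).$$

*Proof.* The hypothesis forces $s\ge0$. The variables $u_i=\min\{e^sw(z_i),e^t\}$ are i.i.d. in $[0,e^t]$ with mean $O_{s,t}\ge1$. Let $F$ be the event $\sum_iu_i<(k-1)/2$.

Outside $F$ we have $\bar w\ge e^{-s}/4$. On $F$ we use $-\ln\bar w\le\frac1k\sum_i\ln_+(1/w(z_i))$. For each $i$, $F$ is contained in the event $\sum_{j\ne i}u_j<(k-1)/2$. That event is independent of $z_i$, and the multiplicative Chernoff bound gives it probability at most $\exp(-(k-1)e^{-t}/8)$. Finally, (5) gives $\mathbb E\ln_+(1/w(z_i))\le D(q\|p)+1$. ∎

**Lemma 3 (amplification).** *In the setting of Theorem 1, suppose $s,t\ge0$ and some encoder $f$ satisfies*

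$$\mathbb E\min\{1,O_{s,t}(f(Y),p_X)\}\ge2\epsilon .$$

*Then $R_k\le s+C\eta$ whenever $\ln k\ge t+C\eta$.*

*Proof.* There are four parts.

**Part 1: a new encoder.** Since $R_k\le bd$, we may assume $s\le bd$. Replace $f(y)$ by $\min\{f(y),e^{2bd}\pi\}$ and restore the lost mass with a multiple of $\pi$. No overlap decreases, because $e^sp_x\le e^{2bd}\pi$ and $t\ge0$.

Put $h=h(\epsilon)$ and $N=h+\ln d$, so that $1\le N\le2d$. Put $u=\sqrt{N/d}$ and $\tau^2=u\sigma^2$. Define the mixture

$$\bar f(y)=\mathbb E_\xi f(y+\tau\xi).$$

By the truncation and (6),

$$D(\bar f(y)\|p_x)\le3bd+1\quad\text{for all }x,y.\tag{8}$$

**Part 2: from a few $x$ to most $x$.** Let $\varphi_x(y)=\min\{1,O_{s,t}(f(y),p_x)\}$. By hypothesis, the set $\mathcal A=\{x:\mathbb E_\xi\varphi_x(x+\sigma\xi)\ge\epsilon\}$ has probability at least $\epsilon$. So with probability at least $1-\epsilon$, the point $X=x$ lies within Hamming distance $h$ of some $x'\in\mathcal A$. Fix such a pair, and put $\bar\varphi(y)=\mathbb E_\xi\varphi_{x'}(y+\tau\xi)$.

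For any function $0\le\varphi\le1$, Cauchy–Schwarz gives

$$\mathbb E_{Q'}\varphi\ge(\mathbb E_Q\varphi)^2e^{-D_2(Q\|Q')}.\tag{9}$$

For $Q=\mathcal N(x',\sigma^2I)$ and $Q'=\mathcal N(x,(1+u)\sigma^2I)$,

$$D_2(Q\|Q')=\frac{\|x-x'\|_2^2}{(1+2u)\sigma^2}+\frac d2\ln\frac{(1+u)^2}{1+2u}\le\frac h{\sigma^2}+\frac N2 .$$

As $\epsilon\ge1/d$, it follows that $\mathbb E_\xi\bar\varphi(x+\sigma\xi)\ge2e^{-C_1N}$ for a constant $C_1=C_1(\sigma)$.

**Part 3: from a few $y$ to most $y$.** Since $\bar\varphi\le1$, the closed set $\mathcal B=\{\bar\varphi\ge e^{-C_1N}\}$ has measure at least $e^{-C_1N}$ under $\mathcal N(x,\sigma^2I)$.

Gaussian concentration [19] states that a set of standard Gaussian measure $\alpha$ has a neighborhood of radius $\sqrt{2\ln(1/\alpha)}+\sqrt{2\ln(1/\epsilon)}$ with measure at least $1-\epsilon$. Hence, given $X=x$, with probability at least $1-\epsilon$ there is $y'\in\mathcal B$ with $\|Y-y'\|_2^2\le C\sigma^2N$.

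Apply (9) to $\mathcal N(y',\tau^2I)$ and $\mathcal N(Y,\tau^2I)$. Since $N/u=\sqrt{Nd}$,

$$\bar\varphi(Y)\ge\bar\varphi(y')^2e^{-\|Y-y'\|_2^2/\tau^2}\ge e^{-2C_1N-CN/u}\ge e^{-C\sqrt{Nd}} .$$

**Part 4: the gap.** By (6) and concavity of the overlap, with probability at least $1-2\epsilon$,

$$O_{s,t}(\bar f(Y),p_X)\ge e^{-2bh}\bar\varphi(Y)\ge e^{-a},\qquad a=C\sqrt{Nd}.$$

On this event $O_{s+a,t+a}\ge1$. If $k\ge1+8e^{t+a}\ln(3bd+2)$, Lemma 2 and (8) give $G_k\le s+a+\ln4+1$. Off the event, $G_k\le3bd+1$ by (8). Averaging gives

$$R_k\le s+a+\ln4+1+2\epsilon(3bd+1)\le s+C\eta .\qquad∎$$

### Proof of Theorem 1

Lemma 1 gives the left side of (2). It also gives $S\le\underline R$, because $S$ is convex and non-increasing.

**Part 1: the right side of (2).** Choose $V$ and $f$ with

$$\mathbb E\,D(V_{X,Y}\|p_X)+\rho\,\mathbb E\,D(V_{X,Y}\|f(Y))\le T_\rho+1 .$$

With $Z\sim V_{X,Y}$, define

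$$A=\ln_+\frac{V_{X,Y}}{p_X}(Z),\qquad A'=\ln_+\frac{V_{X,Y}}{f(Y)}(Z),\qquad W=\frac{A+\rho A'}{1+\rho}.$$

By (5) and $T_\rho\le R_1\le bd$,

$$\mu:=\mathbb EW\le\frac{T_\rho+1}{1+\rho}+1\le bd+2 .$$

Let $a=5\sqrt\epsilon\,(bd+2)$ and $\delta=a/(\mu+a)$. Since $a\le bd+2$, we have $\delta\ge\frac52\sqrt\epsilon$. By Markov's inequality, $W\le\mu+a$ with probability at least $\delta$.

One of $A,A'$ has coefficient at least $\frac12$ in $W$. On this event that variable lies in $[0,2(\mu+a)]$, which is covered by at most $3/\delta$ intervals $[(j-1)a,ja]$. So for some $j$, with probability at least $\delta^2/3\ge2\epsilon$, it lies in the $j$-th interval and $W\le\mu+a$.

- If the variable is $A$, set $s=ja$ and $\rho t=(1+\rho)(\mu+a)-(j-1)a$.
- If it is $A'$, set $t=ja$ and $s=(1+\rho)(\mu+a)-\rho(j-1)a$.

In both cases

$$\Pr(A\le s,\ A'\le t)\ge2\epsilon,\qquad s+\rho t\le(1+\rho)(\mu+2a).$$

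In particular $s,t\ge0$, and (7) verifies the hypothesis of Lemma 3. With $k=\lceil e^{t+C\eta}\rceil$,

$$R_k+\rho\ln k\le(1+\rho)(\mu+2a+C\eta+1)\le T_\rho+(1+\rho)C\eta .$$

**Part 2: the envelope.** Let $C$ be the constant in (2). For every $\rho>0$,

$$\inf_k\{R_k+\rho\ln k\}\le S(r)+\rho r+(1+\rho)C\eta .$$

Letting $\rho\downarrow0$ extends this to $\rho=0$. Now let $-\rho\le0$ be the slope of a supporting line of $\underline R$ at $r+C\eta$. Then $\underline R(r+C\eta)+\rho(r+C\eta)\le R_k+\rho\ln k$ for every $k$. Combining the two inequalities gives $\underline R(r+C\eta)\le S(r)+C\eta$. ∎

### Proof of Theorem 2

**Part 1: lower bound.** Consider any kernel $V$ for the $m$-fold model, and let $V^j$ be the law of $Z_j$ given $(X_j,Y_j)$. Superadditivity of the divergence from a product measure, followed by convexity, gives

$$\mathbb E\,D\Big(V\,\Big\|\bigotimes_jp_{X_j}\Big)\ge\sum_j\mathbb E\,D(V^j\|p_{X_j})\ge\sum_jS\big(I(X_j;Z_j\mid Y_j)\big).$$

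The pairs $(X_j,Y_j)$ are independent, so the chain rule gives

$$I(X;Z\mid Y)=\sum_jI(X_j;Z,X_{<j},Y_{-j}\mid Y_j)\ge\sum_jI(X_j;Z_j\mid Y_j).$$

Since $S$ is convex and non-increasing, Lemma 1 yields $R_k^{(m)}\ge mS(\frac{\ln k}m)$.

**Part 2: upper bound.** Let $B=\mathbb E\,D_2(p_{X'}\|p_X)$. The encoder $y\mapsto\mathbb E[p_X\mid Y=y]$ shows that $S(0)\le B$. So $S$ is finite and convex, hence continuous at $r>0$.

Given $\delta>0$, choose a one-copy kernel $V$ and a number $r'$ with $I(X;Z\mid Y)<r'<r$ and $c:=\mathbb E\,D(V\|p_X)\le S(r)+\delta$. Let $f$ be the minimizer in (1). The Donsker–Varadhan inequality gives $D(V\|p)\le2D(V\|p')+D_2(p'\|p)$ for all $V,p,p'$. Hence, by convexity,

$$\mathbb E\,D(f(Y)\|p_X)\le\mathbb E\,D(V_{X',Y}\|p_X)\le2c+B<\infty .$$

Use $V$ and $f$ independently on each copy. Let $\Gamma_m$ be the divergence from the product proposal to the product posterior. Then $\Gamma_m/m$ is an average of i.i.d. integrable variables, so it is uniformly integrable.

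Put $s=m(c+\delta)$ and $t=mr'$. The law of large numbers and (7) give $\mathbb E\min\{1,O_{s,t}\}\to1$. So $O_{s+1,t+1}\ge1$ with probability tending to one. On that event, Lemma 2 gives $G_k\le s+1+\ln4+o(1)(\Gamma_m+1)$. Off it, $G_k\le\Gamma_m$. Therefore $\limsup R_k^{(m)}/m\le S(r)+2\delta$. ∎

### Proof of Proposition 1

**Part 1: one pixel.** Let $S_b$ be the exponent of the one-pixel model with $z$ uniform on $\{0,1\}$ and logit $b(2z-1)$. Put $H=H(X_1\mid Y_1)\in(0,\ln2)$. Put $u=S_1(0)$, which is positive because the two posteriors differ and $Y_1$ never determines $X_1$. We claim that, for some $c_0(\sigma)>0$,

$$S_b(\ln2)=0,\qquad S_b(H/2)\ge c_0b-\ln2,\qquad S_1(r)\ge u-\sqrt r .$$

For the first, take $V=p_X$. For the others, write

$$\mathbb E\,D(V\|p_X)=\mathbb E[-\ln p_X(Z)]-H(Z\mid X,Y).$$

If $I(X;Z\mid Y)\le H/2$, Fano's inequality gives $\Pr(Z\ne X)\ge c_0$, and $-\ln p_X(Z)\ge b$ when $Z\ne X$. This proves the second claim.

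For the third, replace $V$ by the minimizer $f$ in (1). The entropy term does not decrease. By Pinsker's inequality, the first term changes by at most $\sqrt{r/2}$. The resulting value is at least $u$.

**Part 2: two generators.** Let $d=\ell m$. Generator $\theta_A$ uses the one-pixel model with $b=1$ on all $d$ pixels. Generator $\theta_B$ uses parameter $b$ on the first $m$ pixels and logit $0$ on the rest. Those remaining pixels give the encoder only independent randomness, so they do not affect $R_k(\theta_B)$.

Choose $\ell$ with $\sqrt{H/(2\ell)}\le uH/8$, and then $b\ge1$ with $c_0b-\ln2\ge\ell u$. By Theorem 2,

$$\min\{R_{k'}(\theta_A),R_{k'}(\theta_B)\}\ge(1-H/8)\,ud\qquad\text{whenever }\ln k'\le mH/2 .\tag{10}$$

**Part 3: their mixture.** Let $\theta$ choose between $\theta_A$ and $\theta_B$ by a fair latent coin. Both marginals are uniform, so the posterior is $\frac12p_x^A+\frac12p_x^B$ on the disjoint union of the latent spaces. Proposing within one component gives

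$$R_k(\theta)\le\min\{R_k(\theta_A),R_k(\theta_B)\}+\ln2 .$$

Thus $\underline R(0)\le ud+\ln2$. Theorem 2 applied to $\theta_B$ gives $\underline R(m)=o(d)$. For $k=\lceil e^{mH/4}\rceil$, convexity yields

$$\underline R(\ln k)\le(1-H/4)\,ud+o(d).$$

For this $k$, take $f$ with $\mathbb E\,G_k\le R_k(\theta)+1$, and let $V$ be given by Lemma 1. Put $s=R_k(\theta)+2+\sqrt d$ and $t=\ln k$. By (5), Markov's inequality and (7), for large $d$,

$$\mathbb E\min\{1,O_{s,t}(f(Y),p_X)\}\ge\sqrt d/s\ge4/d .$$

This overlap is at most the sum of the overlaps of $p_X^A$ and $p_X^B$ with the normalized restrictions of $f(Y)$ to the two components. So one of $\theta_A,\theta_B$ satisfies the hypothesis of Lemma 3 with $\epsilon=1/d$, for which $\eta=o(d)$. Comparing with (10) gives $R_k(\theta)\ge(1-H/8)ud-o(d)$. The claim follows with $c=uH/16$. ∎

### Proof of Proposition 2

Rescale $z$ and translate it by a linear function of $Y$. This changes neither divergences nor conditional information. The posterior becomes $\mathcal N(U,1)$, where $U\sim\mathcal N(0,\kappa)$ is proportional to $X-\mathbb E[X\mid Y]$ and is independent of $Y$. The true posterior has information $\frac12\ln(1+\kappa)$, so $S$ vanishes from that rate on.

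For smaller $r$, take a feasible kernel of finite cost. Write $\mathbb EZ^2=g^2$ and $\mathbb E[ZU]=cg\sqrt\kappa$. The Gaussian maximum-entropy inequality gives

$$I(X;Z\mid Y)\ge I(U;Z)\ge-\tfrac12\ln(1-c^2),$$

$$\mathbb E\,D(V\|p_X)\ge\tfrac12\big(g^2-2cg\sqrt\kappa+\kappa-1\big)-\ln g-\tfrac12\ln(1-c^2).$$

Equality holds throughout when $(U,Z)$ is centered Gaussian and independent of $Y$. The associated encoder is then Gaussian with linear mean in the original coordinates.

We may take $c\ge0$. The optimal $g$ satisfies $g-1/g=c\sqrt\kappa$. After this substitution, the derivative of the cost in $c$ is $c/(1-c^2)-g\sqrt\kappa$. It is negative at $c=0$ and vanishes only at $c^2=\kappa/(1+\kappa)$. So the constraint $c^2\le1-e^{-2r}$ binds, which gives the formula.

In this range $r\le\kappa/2$, so $g-1=O(\kappa)$ and

$$\tfrac12(g^2-1)+\ln g=g-1/g+O(\kappa^2)=\sqrt{2\kappa r}+O(\kappa^2).$$

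For larger $r$, both $S(r)$ and $(\sqrt{\kappa/2}-\sqrt r)_+^2$ are $O(\kappa^2)$. ∎

### Proof of Theorem 3

**Part 1: Eq. (3).** Define

$$L(q,x)=\ln p_\theta(x)-G_k(q,p_x)=\mathbb E\ln\frac1k\sum_i\frac{\pi(z_i)}{q(z_i)}\,p_\theta(x\mid z_i).$$

Then $\hat R_k-R_k-\Delta$ is the difference between the population and empirical values of $\sup_f\mathbb E\,L(f(Y),X)$.

Let $M=d\ln(1+e^b)$, so that $e^{-M}\le p_\theta(x\mid z)\le1$. If $G_k(q,\pi)>M$, then $L(q,x)<-M\le L(\pi,x)$ for every $x$. Both suprema may therefore be restricted to proposals with $G_k(q,\pi)\le M$.

For such a proposal, normalize the ratios $\pi(z_i)/q(z_i)$ to sum to one. This expresses $L(q,\cdot)$ as an average of functions

$$\psi(x)=-c+\ln\sum_{i=1}^k\omega_i\operatorname{Ber}(x;v_i),$$

where $c=G_k(q,\pi)\in[0,M]$, $\omega$ is a probability vector, and $v_i\in[-b,b]^d$ are logits. The class $\Psi$ of all such functions does not depend on $\theta$, and $|\psi|\le2M$. Hence

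$$\sup_\theta|\hat R_k-R_k-\Delta|\le\int\sup_{\psi\in\Psi}\big|(\mathbb E_{\hat p}-\mathbb E_P)[\Lambda(\cdot,y)\psi]\big|\,P_Y(dy).$$

Let $\delta=1/(3d)$. Round $c$ to accuracy $\delta$, each logit to accuracy $\delta/d$, and $\omega$ to accuracy $\delta e^{-M}$ in $\ell_1$. Each of the three roundings changes $\psi$ by at most $\delta$. This gives a uniform $1/d$-net $\Psi_0\subset\Psi$ with $\ln(2|\Psi_0|)\le Ckd^2$. Passing to the net costs at most $2/d$.

Put $\zeta=\mathbb E\min\{1,k\Lambda/n\}$. The part where $\Lambda>n/k$ contributes at most $4M\Pr(\Lambda>n/k)\le4M\zeta$ in expectation. For the rest, at each $y$, symmetrization and the maximal inequality for finitely many Rademacher sums give the bound

$$4M\sqrt{\frac{2\ln(2|\Psi_0|)}n\ \mathbb E_P\big[\Lambda(\cdot,y)^2\,\mathbf 1\{\Lambda\le n/k\}\big]} .$$

The inner expectation integrates against $P_Y$ to $\mathbb E[\Lambda\mathbf 1\{\Lambda\le n/k\}]\le n\zeta/k$. By Jensen's inequality, this part contributes at most $Cd^2\sqrt\zeta$. This proves (3).

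**Part 2: Eq. (4).** Let $\omega_j(y)=\Lambda(x_j,y)/\sum_l\Lambda(x_l,y)$ be the Gaussian kernel weights of the training points. Use the encoder $f(y)=\sum_j\omega_j(y)p_{x_j}$.

When the clean input is $x_i$, the importance weight has mean one and lies in $[e^{-2bd},1/\omega_i]$. So its variance is at most $1/\omega_i-1$. For $v\ge e^{-2bd}$, treating $v\ge\frac12$ and $v<\frac12$ separately shows that

$$v-1-\ln v\le(2+8bd)(v-1)^2 .$$

Since $G_k=\mathbb E[\bar w-1-\ln\bar w]$ and $G_k\le2bd$,

$$G_k\le(2+8bd)\min\Big\{1,\frac{1/\omega_i-1}k\Big\}.$$

Given $(x_i,Y)$, the other training points are independent draws from $P$. Hence $1/\omega_i-1$ has conditional mean $(n-1)/\Lambda(x_i,Y)$. Jensen's inequality gives (4).

**Part 3: the threshold.** For i.i.d. blocks, $\ln\Lambda$ is a sum of $m$ i.i.d. terms with mean $I_0$. For one block, $\Lambda\le1/P(x)$ and $\mathbb E\Lambda^{-1}=1$, so each term has a finite moment generating function near zero. By Chernoff's bound, $\mathbb E\min\{1,k\Lambda/n\}$ is exponentially small in $m$ when $r<\nu-I_0$. Likewise $\mathbb E\min\{1,n/(k\Lambda)\}$ is exponentially small when $r>\nu-I_0$. The prefactors in (3) and (4) are polynomial in $m$. ∎
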